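\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ax}[1]{\textup{\textbf{#1}}}
\newcommand{\axiom}[1]{\smallskip\noindent\textbf{#1.}\ }
\newcommand{\claimdone}[1]{\hfill$\diamond$~Claim~\ref{#1}\par}

\begin{document}

\title{Immunity to Coalitional Manipulation and the Shapley Value:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basteck and Huettner (2023) state that efficiency, symmetry, null player, weak coalitional monotonicity, and reallocation-proofness single out the Shapley value unless there are exactly two players. This is false as stated, but it fails only at games whose grand coalition has worth zero. We give a short, self-contained proof of the exact result: the five axioms force the Shapley value at all other games, and they allow precisely a fixed nonnegative multiple of it at the exceptional ones. Continuity, the dummy player property, or aggregate monotonicity removes the exception. One argument covers both the unrestricted and the superadditive domain.
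\end{abstract}

\section{Introduction}

The Shapley value \citep{shapley1953} is a standard tool for dividing costs, profits, and credit for predictions. Since those who are paid may influence the data on which their payment is based, one would like to justify it by the incentives it creates. \citet{young1985} does so for individuals. \citet{BH2023} turn to groups, and require that a coalition gain neither from lowering its own worth (\emph{weak coalitional monotonicity}, due to \citealp{zhou1991}) nor from shifting worth among its subcoalitions (\emph{reallocation-proofness}). Their main theorem says that, unless there are exactly two players, only the Shapley value combines these requirements with efficiency, symmetry, and the null player property.

The aim of this paper is a simpler proof. However, the theorem cannot be proved as stated. The rule that pays nothing when the grand coalition has worth zero, and pays the Shapley value otherwise, satisfies all five axioms.

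Our main result shows that this is the only kind of exception. A rule satisfies the five axioms if and only if it pays
\begin{itemize}
\item the Shapley value whenever the worth of the grand coalition is not zero, and
\item a fixed nonnegative multiple of the Shapley value whenever it is zero.
\end{itemize}
We use the original axioms unchanged, on both of the original domains. Uniqueness is restored by any one of several mild further conditions.

The proof asks how payoffs respond when stand-alone worth is transferred between players. Reallocation-proofness makes the response additive in the amount transferred. Weak coalitional monotonicity makes it the same at all games with a given total worth, because otherwise a large transfer would reverse one of the inequalities that the axiom demands. Once this common response is subtracted, Young's induction applies.

These steps have precedents. Deriving an additive function from reallocation-proofness is familiar from division problems \citep{moulin1987,JMS2007}. \citet{BH2023} do so at symmetric games, and they use a large transfer to compare the null game with multiples of the unanimity game of the grand coalition. The simplification comes from observing that both arguments work at \emph{every} game and need no symmetry.

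Section~\ref{sec.problem} contains the counterexample and the definitions, and Section~\ref{sec.result} the results. Section~\ref{sec.compare} relates them to earlier work, and Section~\ref{sec.conclusion} concludes. Proofs are in the appendix and do not rely on any earlier characterization.

\section{Problem formulation}\label{sec.problem}

We begin with an informal example of what the axioms leave open, and then fix the model.

\subsection{Example with three players}\label{sec.example}

A firm has three divisions and no synergies. The first earns $1$, the second loses $1$, and the third earns nothing. The Shapley value is $(1,-1,0)$. Suppose that the firm uses the Shapley value in general, but makes no payments in a year in which it exactly breaks even. It then pays $(0,0,0)$.

No group of divisions can exploit this convention. An internal reallocation does not change the firm's total, and neither does understating the worth of a proper subgroup. Hence neither moves the firm into or out of the break-even case. Within that case payoffs are constant, and outside it they are Shapley payoffs. Finally, all divisions together can only lose by understating the total. A formal check is in Appendix~\ref{sec.counter}.

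\subsection{Basic definitions}

Fix a set $N$ of $n$ players. A game is a function $v\colon 2^N\to\R$ with $v(\varnothing)=0$. It is \emph{superadditive} if $v(S\cup T)\ge v(S)+v(T)$ for disjoint $S$ and $T$. Throughout, $\V$ is either the set of all games or the set of all superadditive games, and all games in the axioms range over $\V$. Every result holds under both readings.

We write $\partial_i v(S)=v(S\cup\{i\})-v(S)$, $S\subseteq N\setminus\{i\}$, for the marginal contributions of $i$. Players $i$ and $j$ are \emph{symmetric} in $v$ if $v(S\cup\{i\})=v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. An allocation rule is a map $\varphi\colon\V\to\R^N$. The equal division value and the Shapley value are
\begin{equation}\label{eq.sh}
\ED_i(v)=\frac{v(N)}{n},\qquad
\Sh_i(v)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-1-|S|)!}{n!}\,\partial_i v(S).
\end{equation}
Both have the first two of the following properties, and $\Sh$ also has the third.

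\axiom{Efficiency, E} $\sum_{i\in N}\varphi_i(v)=v(N)$.

\axiom{Symmetry, S} If $i$ and $j$ are symmetric in $v$, then $\varphi_i(v)=\varphi_j(v)$.

\axiom{Null Player, N} If $\partial_i v=0$, then $\varphi_i(v)=0$.

\subsection{Axioms on manipulation}

The next three axioms are as in \citet{BH2023}.

\axiom{Reallocation-proofness, R} Let $M\subseteq N$. If $v(M)=w(M)$ and
\begin{equation}\label{eq.R}
v(S\cup T)-v(S)=w(S\cup T)-w(S)\quad\text{for all } S\subseteq M,\ T\subseteq N\setminus M,
\end{equation}
then $\sum_{i\in M}\varphi_i(v)\ge\sum_{i\in M}\varphi_i(w)$.

\axiom{Weak Coalitional Monotonicity, W} Let $M\subseteq N$. If $v(M)\ge w(M)$ and $v(S)=w(S)$ for all $S\ne M$, then $\sum_{i\in M}\varphi_i(v)\ge\sum_{i\in M}\varphi_i(w)$.

\axiom{Constrained Marginality, CM} If $v(N)=w(N)$ and $\partial_i v=\partial_i w$, then $\varphi_i(v)=\varphi_i(w)$.

\smallskip
The following observation is their Lemma~2. We prove it again in the appendix.

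\begin{lemma}\label{lem.cm}
For an efficient rule, \ax{R} and \ax{CM} are equivalent.
\end{lemma}

\section{Immunity forces the Shapley value unless the total worth is zero}\label{sec.result}

Theorem~2 of \citet{BH2023} asserts that, for $n\ne2$, the five axioms imply $\varphi=\Sh$. The correct statement is the following.

\begin{theorem}\label{thm.main}
Let $n\ne2$. A rule $\varphi$ satisfies \ax{E}, \ax{S}, \ax{N}, \ax{W}, and \ax{R} if and only if there is a $\lambda\ge0$ such that, for all $v\in\V$,
\[
\varphi(v)=\begin{cases}\Sh(v)&\text{if } v(N)\ne0,\\ \lambda\,\Sh(v)&\text{if } v(N)=0.\end{cases}
\]
\end{theorem}

By Lemma~\ref{lem.cm}, the same holds with \ax{CM} in place of \ax{R}, which corrects their Theorem~4. Since only one number is left free, little is needed to obtain uniqueness.

\begin{corollary}\label{cor.unique}
Let $n\ne2$. The Shapley value is the only rule that satisfies \ax{E}, \ax{S}, \ax{N}, \ax{W}, \ax{R}, and any one of the following:
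\begin{itemize}
\item[(i)] dummy player: $\varphi_i(v)=v(\{i\})$ whenever $\partial_i v$ is constant;
\item[(ii)] continuity of $\varphi$ on $\V$;
\item[(iii)] aggregate monotonicity: no payoff falls when $v(N)$ alone is raised.
\end{itemize}
\end{corollary}

\emph{Coalitional monotonicity} strengthens \ax{W} by requiring the inequality for each member of $M$ separately. The Shapley value satisfies it, and it implies (iii). Thus the variant of the characterization that uses coalitional monotonicity \citep[footnote~4]{BH2023} is true as stated.

Null player enters only at the very end of the proof of Theorem~\ref{thm.main}. Up to that point, the argument shows the following.

\begin{theorem}\label{thm.general}
Let $n\ne2$. A rule $\varphi$ satisfies \ax{E}, \ax{S}, \ax{W}, and \ax{R} if and only if there is a function $\alpha\colon\R\to[0,\infty)$ such that, for all $v\in\V$,
\begin{equation}\label{eq.alpha}
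\varphi(v)=\ED(v)+\alpha\bigl(v(N)\bigr)\,\bigl(\Sh(v)-\ED(v)\bigr).
\end{equation}
\end{theorem}

\section{Comparison to earlier proofs and characterizations}\label{sec.compare}

The only earlier argument known to us is that of \citet{BH2023}. It takes eight claims to treat modular (that is, additive) games and their sums with multiples of the unanimity game of $N$. An induction that carries a modular game along then reaches all games, and a second induction is added for the superadditive domain. Our proof has four claims, settles no special class of games first, and uses one induction for both domains.

The earlier argument breaks down in the proof of its Claim~3, where \ax{W} is applied to two modular games that differ in the stand-alone worth of one player. Such games differ at every coalition containing that player, so \ax{W} does not compare them. This gap also affects games with $v(N)\ne0$. In addition, the proofs of its Claims~3 and~6 divide by the average stand-alone worth, which may be zero.

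Our induction is that of \citet{young1985}, including his device of subtracting unanimity games from a symmetric game in order to stay superadditive. Young assumes \emph{marginality}, which is \ax{CM} without the condition $v(N)=w(N)$. The work in our proof lies in removing that condition. \citet{pinter2008} proves Young's theorem by another method, which does not cover superadditive games.

Theorem~\ref{thm.general} is related to two known results. \citet{GMS2026} assume linearity, \ax{E}, \ax{S}, and a reformulation of \ax{CM} on the unrestricted domain, and obtain \eqref{eq.alpha} with a constant $\alpha\in\R$. \citet{CH2014} obtain a constant $\alpha\in[0,1]$ from \ax{E}, \ax{S}, and the following axiom of \citet{BFJ2013}.

\axiom{Weak Monotonicity, M$^-$} If $v(N)\ge w(N)$ and $\partial_i v\ge\partial_i w$, then $\varphi_i(v)\ge\varphi_i(w)$.

\smallskip
\citet{BH2023} leave open how to carry out the proof of Casajus and Huettner among superadditive games. Theorem~\ref{thm.general} yields the result on both domains.

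\begin{corollary}\label{cor.ch}
Let $n\ne2$. A rule satisfies \ax{E}, \ax{S}, and \ax{M$^-$} if and only if it equals $\alpha\Sh+(1-\alpha)\ED$ for a constant $\alpha\in[0,1]$.
\end{corollary}

\section{Concluding Remarks}\label{sec.conclusion}

For an efficient rule, the two axioms on manipulation restrict payoffs only across games with the same total worth. At each total, together with symmetry, they fix the direction in which payoffs depart from equal division, but not the size of the departure. The null player property fixes the size by cancelling the null player's equal share. When the total is zero there is no share to cancel, which is why one free parameter remains.

\appendix
\section{Appendix}

After some notation, we give the proofs, check that they never leave the superadditive domain, and verify the counterexample. For $n=1$, all results follow from \ax{E}. We therefore assume $n\ge3$.

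\subsection{Additional Notation}

Let $\V_c=\{v\in\V: v(N)=c\}$. For $x\in\R^N$, define the game $v+x$ by $(v+x)(S)=v(S)+\sum_{i\in S}x_i$. Then $\partial_i(v+x)=\partial_i v+x_i$ and $\Sh(v+x)=\Sh(v)+x$. We call $x$ a \emph{transfer} if $\sum_{i\in N}x_i=0$.

For $T\ne\varnothing$, the unanimity game $u_T$ has $u_T(S)=1$ if $T\subseteq S$ and $u_T(S)=0$ otherwise. These games form a basis of the space of all games, and $\partial_i u_T=0$ for $i\notin T$.

A function $A\colon\R\to\R$ is \emph{additive} if $A(a+b)=A(a)+A(b)$ for all $a,b$. It then satisfies $A(qt)=qA(t)$ for rational $q$. In particular, an additive function that is bounded below on $\R$ is zero.

\subsection{Proofs}

\subsubsection{Proof of Lemma~\ref{lem.cm}}

Assume \ax{R}, and let $v(N)=w(N)$ and $\partial_i v=\partial_i w$. For $M=N\setminus\{i\}$, condition \eqref{eq.R} holds, and $v(M)=v(N)-\partial_i v(M)=w(M)$. Applying \ax{R} in both directions shows that $M$ receives the same total in $v$ and $w$. By \ax{E}, so does $i$.

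Assume \ax{CM}, and let $v,w,M$ be as in \ax{R}. Condition \eqref{eq.R} for $(S,T)=(M,N\setminus M)$ gives $v(N)=w(N)$. For $j\notin M$, subtracting \eqref{eq.R} for $(S,T)$ from \eqref{eq.R} for $(S,T\cup\{j\})$ gives $\partial_j v=\partial_j w$. So each $j\notin M$ receives the same in $v$ and $w$. By \ax{E}, so does $M$ in total.

\subsubsection{Proof of Theorems~\ref{thm.main} and~\ref{thm.general}}\label{sec.proof}

A rule of the form \eqref{eq.alpha} inherits \ax{E}, \ax{S}, and \ax{CM} from $\Sh$ and $\ED$, and hence satisfies \ax{R}. For $M=N$, \ax{W} follows from \ax{E}. For $M\ne N$, it holds because raising $v(M)$ leaves $v(N)$ unchanged and raises $\Sh_i(v)$ for each $i\in M$, while $\alpha\ge0$.

Conversely, let $\varphi$ satisfy \ax{E}, \ax{S}, \ax{W}, and \ax{R}, and hence \ax{CM}. All games constructed below lie in $\V$; see Appendix~\ref{sec.super}.

\begin{claim}\label{cl.additive}
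For each $v\in\V$, there is an additive function $A_v$ such that $\varphi_i(v+x)=\varphi_i(v)+A_v(x_i)$ for all $i\in N$ and all transfers $x$.
\end{claim}

By \ax{CM}, the difference $\varphi_i(v+x)-\varphi_i(v)$ depends on the transfer $x$ only through $x_i$. Call it $h_i(x_i)$, so that $h_i(0)=0$. Given $i\ne j$, choose a third player $k$. Apply \ax{E} to the transfers that assign $(a,b,-a-b)$ and $(a+b,0,-a-b)$ to $(i,j,k)$ and zero to all others. This gives
\[
h_i(a)+h_j(b)=-h_k(-a-b)=h_i(a+b).
\]
Setting $a=0$ shows $h_j=h_i$. So all $h_i$ are the same function, and it is additive.
\claimdone{cl.additive}

\begin{claim}\label{cl.common}
If $v,w\in\V$ and $v(N)=w(N)$, then $A_v=A_w$.
\end{claim}

First let $v$ and $w$ differ at exactly one coalition $M$, say $v(M)>w(M)$. Then $\varnothing\ne M\ne N$. For $t\in\R$, let $x$ assign $t$ to one member of $M$, $-t$ to one nonmember, and zero to all others. The games $v+x$ and $w+x$ still differ only at $M$, so \ax{W} and Claim~\ref{cl.additive} give
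\[
\sum_{i\in M}\varphi_i(v)+A_v(t)\ \ge\ \sum_{i\in M}\varphi_i(w)+A_w(t).
\]
Thus the additive function $A_v-A_w$ is bounded below, and hence zero.

In general, let $m\le0$ be the smallest worth occurring in $v$ or $w$. In each of the two games, lower the worths of the nonempty proper coalitions to $m$, one at a time and smaller coalitions first. No step changes the additive function, and both sequences end at the same game.
\claimdone{cl.common}

\medskip
Now fix $c\in\R$, and let $A$ be the additive function shared by all games in $\V_c$.

\begin{claim}\label{cl.formula}
For all $v\in\V_c$ and $i\in N$, we have $\varphi_i(v)=c/n+A\bigl(\Sh_i(v)-c/n\bigr)$.
\end{claim}

For $v\in\V_c$, let $\delta_i(v)$ be the left side minus the right side. A transfer $x$ adds $A(x_i)$ to both sides, so $\delta(v+x)=\delta(v)$. We can therefore extend $\delta$ to all of $\V$ by setting
\[
\delta(v)=\delta(v+y)\quad\text{for any } y\in\R^N \text{ with } v+y\in\V_c,
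\]
since two choices of $y$ differ by a transfer. On all of $\V$, we have:
\begin{itemize}
\item[(a)] $\sum_{i\in N}\delta_i(v)=0$, by efficiency of $\varphi$ and $\Sh$ and additivity of $A$.
\item[(b)] If $i$ and $j$ are symmetric in $v$, then $\delta_i(v)=\delta_j(v)$. To see this, choose $y$ with equal entries and use \ax{S} for $\varphi$ and $\Sh$.
\item[(c)] If $\partial_i v=\partial_i w$, then $\delta_i(v)=\delta_i(w)$. To see this, choose for each game a $y$ with $y_i=0$ and use \ax{CM} for $\varphi$ and $\Sh$.
\end{itemize}

Young's induction now shows that $\delta=0$. Expanding in unanimity games and taking $K$ large, we can write any $v\in\V$ as
\[
v=K\sum_{T\ne\varnothing}u_T-\sum_{T\in\mathcal D}b_Tu_T\qquad\text{with all } b_T>0,
\]
for some family $\mathcal D$ of nonempty coalitions. We use induction on $|\mathcal D|$. If $i\notin T$ for some $T\in\mathcal D$, then $\delta_i(v)=\delta_i(v+b_Tu_T)=0$ by (c) and the induction hypothesis. The remaining players belong to every $T\in\mathcal D$, so they are pairwise symmetric in $v$. By (a) and (b), $\delta_i(v)=0$ for them too. If $\mathcal D=\varnothing$, all players are of the second kind, which gives the induction basis.
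\claimdone{cl.formula}

\begin{claim}\label{cl.linear}
There is an $\alpha(c)\ge0$ such that $A(t)=\alpha(c)\,t$ for all $t\in\R$.
\end{claim}

Take $v\in\V_c$, $i\in N$, and $t\ge0$, and obtain $w$ from $v$ by lowering the worth of $\{i\}$ by $nt$. By \eqref{eq.sh}, $\Sh_i(v)-\Sh_i(w)=t$. Claim~\ref{cl.formula} and \ax{W} give $A(t)=\varphi_i(v)-\varphi_i(w)\ge0$. Being additive, $A$ is therefore nondecreasing. Since $A(t)=A(1)\,t$ for rational $t$, the same holds for all $t$.
\claimdone{cl.linear}

\medskip
Claims~\ref{cl.formula} and~\ref{cl.linear} give \eqref{eq.alpha}, which proves Theorem~\ref{thm.general}.

Under \eqref{eq.alpha}, a null player of a game in $\V_c$ receives $(1-\alpha(c))\,c/n$. Every $\V_c$ contains a game with a null player, for instance $c\,u_{\{j\}}$. Hence \ax{N} holds if and only if $\alpha(c)=1$ for all $c\ne0$. Since $\ED$ vanishes on $\V_0$, this is Theorem~\ref{thm.main} with $\lambda=\alpha(0)$.

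\subsubsection{Proof of Corollary~\ref{cor.unique}}

By \eqref{eq.sh}, the Shapley value satisfies (i)--(iii). Conversely, let $\varphi$ be as in Theorem~\ref{thm.main}, and let $v=u_{\{i\}}-u_{\{j\}}$ with $i\ne j$. Players $i$ and $j$ receive $(\lambda,-\lambda)$ in $v$, and $(1+t/n,-1+t/n)$ in $v+tu_N$ for $t>0$. All these games are superadditive. Condition (i) gives $\lambda=1$ directly. Each of (ii) and (iii) gives $\lambda=1$ on letting $t\downarrow0$.

\subsubsection{Proof of Corollary~\ref{cor.ch}}

The three axioms hold for $\Sh$ and $\ED$, and hence for their convex combinations. Conversely, \ax{M$^-$} implies \ax{CM}, and it implies \ax{W} when applied to each member of $M$. So \eqref{eq.alpha} holds. In the superadditive game $a\,u_{\{i\}}+(c-a)\,u_{\{j\}}$ with $i\ne j$, all marginal contributions of $i$ equal $a$, and $i$ receives
\[
\alpha(c)\,a+(1-\alpha(c))\,c/n.
\]
By \ax{M$^-$}, this is nondecreasing in $c$ for every $a\in\R$. Comparing two values of $c$ and letting $a\to\pm\infty$ shows that $\alpha$ is constant. Taking $a=0$ then shows $\alpha\le1$.

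\subsection{Preserving superadditivity}\label{sec.super}

The proof in Appendix~\ref{sec.proof} modifies a game by adding a vector $x\in\R^N$, by adding a positive multiple of a unanimity game, by lowering the worth of a singleton, or by the sequence of steps in Claim~\ref{cl.common}. The first two operations add a superadditive game. The third can only lower the right side of $v(S\cup T)\ge v(S)+v(T)$ for disjoint nonempty $S$ and $T$.

For the fourth, let $z$ be a game in the sequence starting from a superadditive $v$, so that $z\le v$. Let $S$ and $T$ be disjoint and nonempty. If $S\cup T$ has already been treated, then so have $S$ and $T$, and $z(S\cup T)=m\ge2m=z(S)+z(T)$. Otherwise, $z(S\cup T)=v(S\cup T)\ge v(S)+v(T)\ge z(S)+z(T)$.

\subsection{Counterexample}\label{sec.counter}

The rule of Section~\ref{sec.example} is $\varphi(v)=\Sh(v)$ if $v(N)\ne0$, and $\varphi(v)=0$ otherwise. It is the case $\lambda=0$ of Theorem~\ref{thm.main}, but it can also be checked directly. Axioms \ax{E}, \ax{S}, and \ax{N} hold game by game, and \ax{W} for $M=N$ follows from \ax{E}. In every other instance of \ax{W}, and in every instance of \ax{R}, the premise implies $v(N)=w(N)$. The required inequality is then either $0\ge0$ or the corresponding inequality for the Shapley value. Yet in the superadditive game $u_{\{i\}}-u_{\{j\}}$, the rule pays player $i$ zero, while the Shapley value pays $1$.

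\end{document}
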